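\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\tikzset{>=stealth,
  ag/.style={rectangle,draw,minimum size=16pt,inner sep=1pt},
  de/.style={circle,draw,minimum size=18pt,inner sep=0pt}}

\title{A Short Proof That Multi-Agent Pathfinding\\ on Directed Graphs Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nebel proved that solvability of multi-agent pathfinding on directed
graphs is NP-hard, with or without simultaneous cyclic rotations. We
give a simpler proof. The reduction from 3SAT has one agent for each
literal and each clause, and its only vertices are the starts and
destinations of these agents. A literal counts as true if its agent
moves before the agent of its complement. The digraph is acyclic and
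its paths have at most three arcs. This bound is best possible unless
$\mathrm{P}=\mathrm{NP}$: on acyclic digraphs whose paths have at most
two arcs, solvability can be decided in polynomial time.
\end{abstract}

\section{Introduction}

In multi-agent pathfinding (MAPF), agents stand on distinct vertices of
a graph, and one asks whether they can all be brought to their
destinations without collisions. In the directed version, {\em diMAPF},
every move has to follow an arc. Figure~\ref{F:two} shows a small
instance.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[thick]
\node[ag,label=left:{$v_1$}] (v1) at (0,1.2) {$a$};
\node[ag,label=left:{$v_2$}] (v2) at (0,0) {$b$};
\node[de,label=right:{$v_3$}] (v3) at (2.6,1.2) {$a$};
\node[de,label=right:{$v_4$}] (v4) at (2.6,0) {$b$};
\draw[->] (v1) -- (v3);
\draw[->] (v2) -- (v4);
\draw[->] (v1) -- (v4);
\draw[->] (v2) -- (v3);
\end{tikzpicture}
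\caption{Two agents, with squares for starts and circles for destinations}
\label{F:two}
\end{figure}

Agent $a$ has to go from $v_1$ to $v_3$, and agent $b$ from $v_2$ to
$v_4$. They can do so in either order. The order matters, however, to
any further agent that wants to use a diagonal. The arc $(v_1,v_4)$ is
usable only after $a$ has moved and before $b$ has, and for $(v_2,v_3)$
it is the other way round. So no plan can use both diagonals. Our proof
rests on this observation alone.

On undirected graphs, solvability is decidable in polynomial time by
the work of Kornhauser et al.~\cite{kornhauser}. Botea et
al.~\cite{botea} obtained the same for strongly biconnected digraphs
with at least two empty vertices. Nebel~\cite{nebel20} then proved that
diMAPF is NP-hard in general, and later that it belongs to
NP~\cite{nebel24}. In the hardness proof of~\cite{nebel20}, an agent
selects a truth value by waiting on one of two vertices. All selections
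must be made before the clauses are tested, and must stay in place
until the tests are over. This is enforced by a sequencer, a collector,
filler agents and shadow agents, and plans are analysed in five phases.

Several reductions for neighbouring problems are close to ours. Geft
and Halperin~\cite{geft} proved distance-optimal MAPF on undirected
grid graphs NP-hard. Their clause agents pass through starts and
destinations of literal agents, and they move after one group of
literal agents and before the other. We use the same three-stage
schedule. To get a consistent assignment, they send every clause agent
through a chain of all variable gadgets, and they add blocker agents
against intermediate stops. Dirks and Vigny~\cite{dirks} determined the
depth at which sliding an independent set of unlabelled tokens in an
acyclic digraph becomes NP-hard. As here, each literal has a token that
crosses a single arc, but these tokens are controlled by separate
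variable gadgets and a timing gadget. Finally, it is well known that
starts and destinations on a route impose precedences among the agents;
see, for example, \cite[Observation~10]{bousquet}.

Our contribution is to represent a variable by Figure~\ref{F:two}. The
order of two moves is a property of the whole plan, so all clauses read
the same truth value whenever they are tested, and nothing has to be
synchronized. From Nebel's proof we keep the idea of a clause agent
with one route per literal, and the use of an acyclic digraph to make
rotations irrelevant. The only result the proof cites is the
NP-hardness of 3SAT.

\section{Notation and Terminology}

A {\em digraph} $D=(V,A)$ has a finite set $V$ of vertices and a set
$A\subseteq V^2$ of arcs. We write $u\to v$ for the arc $(u,v)$. Paths
and cycles are always directed. A digraph without cycles is a
{\em DAG}, and its {\em depth} is the largest number of arcs on a path.

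A {\em diMAPF instance} consists of a digraph $D=(V,A)$, a set $R$ of
{\em agents}, and two states $s$ and $t$, where a {\em state} is an
injective map from $R$ to $V$. We call $s(r)$ the {\em start} and
$t(r)$ the {\em destination} of agent $r$. A path from $s(r)$ to $t(r)$
is a {\em route} of $r$.

A {\em plan} is a sequence of states $s=p_0,p_1,\ldots,p_T=t$ in which,
at each step, every agent either stays where it is or follows one arc.
We say that $r$ occupies $p_i(r)$ at {\em time} $i$. The plan is
{\em sequential} if exactly one agent moves at each step. The
{\em diMAPF problem} asks whether a sequential plan exists.

Variants of the problem admit further plans, such as those with parallel
moves or with {\em simultaneous cyclic rotations}, where all agents on
a fully occupied cycle advance together. Our proofs cover these
variants at once, because the plans we construct are sequential and the
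plans we analyse are arbitrary.

The {\em 3SAT problem} asks whether a conjunction of clauses, each with
at most three literals, is satisfiable. It is
NP-hard~\cite{papadimitriou}. The complement of a literal $\ell$ is
denoted by $\bar\ell$. We assume that no clause contains both a literal
and its complement, since such clauses can be deleted.

\section{A Lower Bound for {\em diMAPF}}

We take one copy of Figure~\ref{F:two} for each variable, so that each
diagonal stands for a literal. A clause agent will have to use the
diagonal of one of its literals.

\begin{theorem}
\label{T:hard}
The diMAPF problem is NP-hard, whether or not simultaneous cyclic
rotations are allowed. This holds already on DAGs of depth at most
three.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3SAT formula, let $C$ be its set of clauses, and let
$L=\{x_1,\bar x_1,\ldots,x_n,\bar x_n\}$ be the set of literals over
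its variables. There is one agent for each literal and one for each
clause. Every agent $r$ gets two vertices of its own, $s(r)$ and
$t(r)$. The arcs are
\begin{align*}
& s(\ell)\to t(\ell)
  && \text{for each } \ell\in L,\\
& s(c)\to s(\ell)\to t(\bar\ell)\to t(c)
  && \text{for each } c\in C \text{ and } \ell\in c.
\end{align*}
Call the path in the second line $P(c,\ell)$. This completes the
construction, which takes polynomial time; see
Figure~\ref{F:reduction}.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[semithick]
\foreach \i in {1,2,3}{
  \node[ag] (sp\i) at (3,{4.45-2*\i}) {$x_{\i}$};
  \node[ag] (sn\i) at (3,{3.55-2*\i}) {$\bar x_{\i}$};
  \node[de] (tp\i) at (5.5,{4.45-2*\i}) {$x_{\i}$};
  \node[de] (tn\i) at (5.5,{3.55-2*\i}) {$\bar x_{\i}$};
  \draw[->] (sp\i) -- (tp\i);
  \draw[->] (sn\i) -- (tn\i);
}
\node[ag] (sc1) at (0,1) {$c_1$};
\node[ag] (sc2) at (0,-1) {$c_2$};
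\node[de] (tc1) at (8.5,1) {$c_1$};
\node[de] (tc2) at (8.5,-1) {$c_2$};
\foreach \p/\q in {sn1/tp1,sp2/tn2,sp3/tn3,sn3/tp3}
  \draw[->] (\p) -- (\q);
\foreach \p/\q in {sc1/sp2,sc1/sn3,sc2/sn1,sc2/sp2,sc2/sp3}
  \draw[->] (\p) -- (\q);
\foreach \p/\q in {tn2/tc1,tp3/tc1,tp1/tc2,tn2/tc2,tn3/tc2}
  \draw[->] (\p) -- (\q);
\foreach \p/\q in {sc1/sp1,sp1/tn1,tn1/tc1}
  \draw[->,line width=1.6pt] (\p) -- (\q);
\node at (0,-3.2) {$s(C)$};
\node at (3,-3.2) {$s(L)$};
\node at (5.5,-3.2) {$t(L)$};
\node at (8.5,-3.2) {$t(C)$};
\end{tikzpicture}
\caption{The instance for $c_1=x_1\vee x_2\vee\bar x_3$ and
$c_2=\bar x_1\vee x_2\vee x_3$, the example used in~\cite{nebel20}. The
path $P(c_1,x_1)$ is bold.}
\label{F:reduction}
\end{figure}

Every arc leads from one of the layers $s(C),s(L),t(L),t(C)$ to the
next. Hence the digraph is a DAG of depth at most three, and the only
route of a literal agent $\ell$ is the arc $s(\ell)\to t(\ell)$. A route
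of a clause agent $c$ goes to some $s(\ell)$ with $\ell\in c$, and from
there to $t(\ell)$ or $t(\bar\ell)$. Since $\bar\ell\notin c$, there is
no arc from $t(\ell)$ to $t(c)$. So the routes of $c$ are exactly the
paths $P(c,\ell)$ with $\ell\in c$.

Suppose that $\varphi$ has a satisfying assignment. First move the
agents of the true literals to their destinations. Now $s(\ell)$ and
$t(\bar\ell)$ are empty for every true literal $\ell$. Next take the
clause agents $c$ one after another, and move each all the way along
$P(c,\ell)$ for some true $\ell\in c$. Each of them leaves $s(\ell)$
and $t(\bar\ell)$ empty again. Finally, move the agents of the false
literals to their destinations. This is a sequential plan.

Conversely, consider any plan. Each literal agent $\ell$ moves exactly
once, so it occupies $s(\ell)$ before some time $\tau(\ell)$ and
$t(\ell)$ from time $\tau(\ell)$ on. Make a variable $x$ true if and
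only if $\tau(x)<\tau(\bar x)$. Let $c$ be a clause and let $P(c,\ell)$
be the route its agent takes. This agent occupies $s(\ell)$ at some
time $i$ and $t(\bar\ell)$ at some time $j>i$. No two agents share a
vertex, so $\ell$ has already moved at time $i$, while $\bar\ell$ has
not yet moved at time $j$. Therefore
\[
\tau(\ell)\le i<j<\tau(\bar\ell).
\]
Thus the literal $\ell\in c$ is true. As $c$ was arbitrary, the
assignment satisfies $\varphi$.
\end{proof}

For $n$ variables and $k$ clauses, the instance has $2n+k$ agents and
$4n+2k$ vertices. The one in~\cite{nebel20} has $nk+2n+k$ agents and
$nk+5n+2k$ vertices, and its depth grows with the formula.

\section{Upper Bounds for {\em diMAPF} on Shallow DAGs}

The proof of hardness is complete, and this section only shows that
Theorem~\ref{T:hard} is tight. In a DAG no agent returns to a vertex it
has left, so a plan has at most $|V|^2$ moves and the problem is in NP,
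as noted in~\cite{nebel20}. Hence diMAPF is NP-complete on DAGs of
depth at most three. At smaller depth, a suitable order of the agents
can be read off the digraph.

\begin{proposition}
\label{P:two}
On DAGs of depth at most two, diMAPF can be decided in polynomial time.
\end{proposition}

\begin{proof}
An agent with $s(r)=t(r)$ does not move in any plan, since it could not
come back. Delete all such agents together with the vertices they
occupy. We claim that the remaining instance is solvable if and only if
each of its agents has a route, which can be tested in polynomial time.

The condition is clearly necessary. For the converse, fix a route for
each agent. Call a vertex a {\em source} if it has no incoming arc, a
{\em sink} if it has no outgoing arc, and {\em inner} if it is neither.
No arc joins two inner vertices, because in a DAG it would extend to a
path with three arcs. Each route is therefore of one of three kinds:
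\begin{enumerate}
\item a single arc from an inner vertex to a sink;
\item a path from a source to a sink;
\item a single arc from a source to an inner vertex.
\end{enumerate}
Move the agents one after another along their entire routes, taking the
three kinds in this order. No agent starts on a sink, and a sink is
entered only by the agent whose destination it is. So no move into a
sink is blocked. Once the agents of the first kind have moved, all
inner vertices are empty, and each agent of the second kind leaves them
empty. The agents of the third kind then enter distinct empty vertices.
This is a sequential plan.
\end{proof}

\section{Conclusion and Outlook}

Encoding a truth value as the order of two moves gives a short proof of
Nebel's hardness theorem. It also shows that diMAPF is hard when no
agent can make more than three moves, and by Proposition~\ref{P:two},
depth three is the least at which hardness occurs on DAGs, unless
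$\mathrm{P}=\mathrm{NP}$.

Our argument concerns hardness only. Membership in NP for arbitrary
digraphs rests on a polynomial bound for plans in strongly connected
digraphs~\cite{nebel24}, and it would be interesting to have an equally
short proof of that bound.

\end{document}
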